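# A Superlinearly Convergent Algorithm for the $C^\infty$ Nonlinear Complementarity Problem under the Minty Condition, and the Optimal Rate under Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dan, Yamashita and Fukushima showed that the monotone nonlinear complementarity problem (NCP) can be solved superlinearly without uniqueness and nondegeneracy, provided that two local error bounds hold. We remove both error bounds and weaken monotonicity to the existence of a Minty solution, at the price of more smoothness. For $C^\infty$ mappings, we give an algorithm whose residual converges R-superlinearly with respect to the total number of function evaluations and real arithmetic operations. For $C^m$ mappings on $\Re^n$ with $m\ge3$, and given bounds on the derivatives and on a Minty solution, we determine the worst-case number of evaluations needed to reach residual $\varepsilon$. As $\varepsilon\to0$, it is of order $m^{-1/2^{n-1}}\log(1/\varepsilon)$, up to factors depending only on $n$. The upper bound uses function values only. The lower bound, whose examples need not be monotone, holds for all deterministic methods even if they use Jacobians. The results concern fixed dimension, and the constants are large.

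## 1 Introduction

Given a mapping $F:\Re^n\to\Re^n$, the nonlinear complementarity problem asks for a vector $x$ satisfying

$$\mathrm{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0 .$$

We denote its solution set by $X^*$ and measure the quality of a point $x\ge0$ by the natural residual

$$r(x):=\|\min\{x,F(x)\}\|,$$

where the minimum is componentwise and the norm is Euclidean.

Classical Newton-type methods converge rapidly near a locally unique solution. Dan, Yamashita and Fukushima [3, Theorem 3.1] obtained a quadratic or superlinear rate at solutions that may be nonisolated and degenerate. Their rate is *genuine*, in that the work per iteration stays bounded. They assume that $F$ is monotone with a locally Lipschitzian Jacobian, that $r$ provides a local error bound for NCP($F$), and that a second error bound holds for the equations determined by the active indices at the limit.

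Later work has relaxed these hypotheses. Fischer [4] treats generalized equations under one Lipschitzian error bound. Fischer, Herrich, Izmailov and Solodov [5] treat nonmonotone complementarity systems under a piecewise error bound. Lee and Wright [7] obtain superlinear convergence under a Hölderian error bound, whose exponent must exceed $1/2$ when the Jacobian is Lipschitzian. All of these results rest on an error bound, and none applies even to $F(x)=(x-1)^3$.

Without an error bound, higher-order methods give dimension-free sublinear rates for monotone problems; see Zhang et al. [18]. In fixed dimension, the ellipsoid method [10] converges linearly. Anagnostides, Farina, Sandholm and Zhang [1] showed that an ellipsoid method reaches accuracy $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$ under the *Minty condition* alone. This condition requires a point $x^*\ge0$ such that

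$$F(y)^T(y-x^*)\ge0\qquad\forall y\ge0. \tag{1.1}$$

In this paper, we determine how much smoothness improves on the linear rate under (1.1). We assume no error bound, monotonicity, uniqueness or nondegeneracy. Put

$$\gamma:=1/2^{\,n-1}.$$

- If $F$ is $C^m$ with $m\ge3$, and bounds on $x^*$ and on the derivatives are given, then $O(m^{-\gamma}\log(1/\varepsilon)+m^{2-\gamma})$ values of $F$ suffice to reach $r(x)\le\varepsilon$ (Theorem 3.1).
- The coefficient $m^{-\gamma}$ is optimal for deterministic methods in every dimension, up to a factor depending only on $n$ (Theorem 4.1).
- If $F$ is $C^\infty$, an algorithm that knows no constants of the problem makes the residual converge R-superlinearly, with all arithmetic operations counted (Theorem 3.2).

The third statement is the counterpart of the main theorem of [3]. The second shows that, under (1.1) alone, its smoothness hypothesis cannot be lowered to any finite order.

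Several ingredients come from earlier work. Reducing the dimension when an ellipsoid becomes thin is familiar from [6, 8]. Solving a subproblem on a small region is the idea of the ball oracle in [2]. Lemma 2.1 is the usual extragradient estimate, as in [1, 17], and the time sharing in Theorem 3.2 is Levin's [9]. The lower bound uses a resisting oracle [11], of the kind that proves bisection optimal [16], and a dimension count in the spirit of finite-degree closures [12]. Our contribution is to let the order of the local model grow as thin directions are found, and to prove that the resulting exponent cannot be improved.

Section 2 collects the tools. Section 3 describes the algorithm and proves the upper bounds. Section 4 proves the lower bound, and Section 5 lists some open questions.

## 2 Preliminaries

Throughout, $\mathbb B$ is the closed unit ball of the relevant space. The symbol $C_n$ denotes positive constants that depend only on $n$ and may change from line to line.

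### 2.1 The Minty condition

**Definition 2.1** *A point $x^*\ge0$ satisfying (1.1) is called a Minty solution of NCP($F$).*

If $F$ is monotone on $\Re^n_+$, every $x^*\in X^*$ is a Minty solution, because $F(y)^T(y-x^*)\ge F(x^*)^Ty\ge0$. The same conclusion holds for pseudomonotone $F$. Condition (1.1) also survives multiplication of $F$ by any nonnegative function, which in general destroys monotonicity.

The next lemma shows that a local, approximate form of (1.1) forces a small residual.

**Lemma 2.1** *Let $w\ge0$, $\delta>0$, $\eta\ge0$ and $L\ge1$. Suppose that, on the set $\{y\ge0\mid\|y-w\|\le\delta\}$, the mapping $F$ is Lipschitzian with constant $L$ and $F(y)^T(w-y)\le\eta$. Then*

$$r(w)\le\max\{2\sqrt{L\eta},\ 2\eta/\delta\}.$$

**Proof:** Let $h:=\min\{w,F(w)\}$ and suppose $h\ne0$. We have $w-h\ge0$. Moreover, $F_i(w)h_i\ge h_i^2$ for each $i$, since either $h_i=F_i(w)$ or $0\le h_i\le F_i(w)$. Put $\tau:=\min\{1/(2L),\delta/\|h\|\}$ and $y:=w-\tau h$. Then $y\ge0$, $\|y-w\|\le\delta$, and

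$$\eta\ge\tau F(y)^Th\ge\tau(1-L\tau)\|h\|^2\ge\tfrac12\tau\|h\|^2 .$$

The two possible values of $\tau$ give the two bounds. □

Taking $\eta=0$ shows that a Minty solution of a locally Lipschitzian problem belongs to $X^*$.

### 2.2 Ellipsoids and real algebraic computation

**Lemma 2.2** *There exist $\kappa\in(0,1)$ and, for $1\le d\le n$, a finite family $\mathcal E_d$ of ellipsoids in $\Re^d$ with the following properties. Every member has volume at most $\kappa\,\mathrm{vol}\,\mathbb B$, and every closed half of $\mathbb B$ lies in some member.*

**Proof:** A half-ball lies in an ellipsoid of volume strictly smaller than that of $\mathbb B$ [6, Chapter 3]. A slightly larger ellipsoid, which may be given rational data, also contains all half-balls with nearby normals. The unit sphere is compact, so finitely many ellipsoids suffice. □

By an *operation* we mean an arithmetic operation, a square root or a comparison on real numbers, or one evaluation of $F$. We use the following results of Renegar [13, 14].

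**Theorem 2.1** *Let $\Phi(a,x)$ be a first-order formula over the ordered field of real numbers, and let $X(a):=\{x\mid\Phi(a,x)\}$. There are algorithms, uniform in $\Phi$, for the following tasks.*

(i) *Given $a$, decide whether $X(a)$ is empty. The number of operations has a bound that is computable from $\Phi$ and independent of $a$.*

(ii) *Given $a$ and $0<\delta<\Lambda$ with $\emptyset\ne X(a)\subseteq\Lambda\mathbb B$, find a point within distance $\delta$ of $X(a)$. This takes $O(\log\log(3+\Lambda/\delta))$ operations, with a constant depending only on $\Phi$.*

This theorem is needed only for counting operations. The bounds on the number of evaluations do not depend on it.

## 3 Proposed algorithm and its convergence properties

The algorithm confines a Minty solution to $n$ mutually orthogonal slabs, found one at a time. Across the known slabs, it replaces $F$ by a polynomial. In the remaining directions, it runs an ellipsoid method.

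### 3.1 Polynomial model on a thin box

For $R\ge1$, let $D:=[0,R]^n$ and $\Omega:=[-3n,R+3n]^n$. We write $\partial_u$ for the derivative in direction $u$.

**Assumption 3.1** (i) *NCP($F$) has a Minty solution $x^*\in D$.*

(ii) *$F$ is $C^m$ with $m\ge3$, and $L\ge1$ satisfies*

$$\|\partial_u^\mu F(x)\|\le\mu!\,L\qquad\forall x\in\Omega,\ \|u\|=1,\ 1\le\mu\le m .$$

Fix integers $b\ge1$ and $k_1,\dots,k_n\in[3,m]$, and put

$$\sigma:=2^{-b},\qquad \rho_j:=2^{-\lceil3b/k_j\rceil}.$$

Then $\sigma\le\rho_j\le1$ and $\rho_j^{k_j}\le\sigma^3$.

Suppose that we are given an index $i\in\{0,\dots,n\}$, an orthonormal basis $u_1,\dots,u_n$, numbers $a_1,\dots,a_i$ and a vector $v\in\Re^{n-i}$. With $U:=[u_{i+1},\dots,u_n]$, define

$$\begin{aligned}
S&:=\{x\in D\mid |u_j^Tx-a_j|\le\rho_j\ \ (j\le i)\},\\
A&:=\{x\mid U^Tx=v\},\\
Q&:=\{x\mid |u_j^Tx-a_j|\le2\rho_j\ \ (j\le i),\ \ \|U^Tx-v\|_\infty\le\sigma\}.
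\end{aligned}$$

When $i=n$, the conditions involving $U$ are void.

If $S\cap A=\emptyset$, we put $K:=S$ and do not evaluate $F$. Otherwise, let $M$ be the tensor-product polynomial interpolant of $F$ on the box $Q$. We use equally spaced nodes including the end points, with $k_j$ nodes in direction $u_j$ for $j\le i$ and three nodes in each other direction. This takes $3^{n-i}k_1\cdots k_i$ evaluations. We then put

$$K:=\{w\in S\mid M(y)^T(w-y)\le\sigma^2\ \ \forall y\in Q\cap\Re^n_+\}. \tag{3.1}$$

In both cases $K$ is compact and convex, since its defining inequalities are linear in $w$.

**Lemma 3.1** *Suppose that Assumption 3.1 holds and that*

$$4n^3\,2^{(n+2)m}RL\,\sigma\le1. \tag{3.2}$$

(i) *If $x^*\in S$, then $x^*\in K$.*

(ii) *Every $x\in D$ within distance $\sigma$ of a point of $K\cap A$ satisfies $r(x)\le6L\sigma$.*

**Proof:** Both statements are trivial if $S\cap A=\emptyset$. Otherwise, every point of $Q$ is within distance $3\sqrt n$ of a point of $S\cap A\subseteq D$, and hence $Q\subseteq\Omega$.

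We first estimate the interpolation error. Let $I_j$ denote interpolation in direction $u_j$. For $k$ equally spaced nodes, the $l$th Lagrange polynomial is bounded by $\binom{k-1}{l}$ on the interval, $0\le l<k$. Thus $I_j$ has norm at most $2^m$ with respect to the supremum norm on $Q$.

Apply the one-dimensional remainder formula to $e^TF$ for unit vectors $e$. It bounds $\|F-I_jF\|$ on $Q$ by $L(4\rho_j)^{k_j}$ if $j\le i$, and by $L(2\sigma)^3$ if $j>i$. Both bounds are at most $4^mL\sigma^3$. Since

$$F-M=\sum_{j=1}^nI_1\cdots I_{j-1}(F-I_jF),$$

we obtain $\|F-M\|\le n2^{(n+2)m}L\sigma^3$ on $Q$. For $w\in D$ and $y\in Q$, we have $\|w-y\|\le4n^2R$. Hence (3.2) gives

$$|(M(y)-F(y))^T(w-y)|\le\sigma^2\qquad\forall w\in D,\ y\in Q. \tag{3.3}$$

Statement (i) follows from (1.1) and (3.3).

For (ii), let $w\in K\cap A$. Since $\sigma\le\rho_j$, the ball $w+\sigma\mathbb B$ lies in $Q$. By (3.1) and (3.3), $F(y)^T(w-y)\le2\sigma^2$ for all $y\ge0$ in this ball. Lemma 2.1 yields $r(w)\le4L\sigma$. As $r$ is Lipschitzian on $D$ with constant $2L$, the claim follows. □

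### 3.2 The algorithm

**Algorithm Slab**

**Step 0:** Choose $R\ge1$ and integers $b\ge1$, $k_1,\dots,k_n\ge3$. Set $i:=0$ and let $u_1,\dots,u_n$ be the standard basis.

**Step 1:** Set $v:=0\in\Re^{n-i}$ and $T:=nR\,I$. The current ellipsoid is $E=v+T\mathbb B$.

**Step 2:** If $i<n$ and $|\det T|\le\rho_{i+1}^{\,n-i}$, go to Step 5. Otherwise, construct $A$ and $K$ as in Subsection 3.1.

**Step 3:** If $K\cap A\ne\emptyset$, output a point of $D$ within distance $\sigma$ of $K\cap A$ and stop. If $K\cap A=\emptyset$ and $i=n$, stop without output.

**Step 4:** Choose $E'\in\mathcal E_{n-i}$ such that $E\cap U^TK\subseteq v+TE'$. Replace $E$ by $v+TE'$, update $v$ and $T$ accordingly, and go to Step 2.

**Step 5:** Let $z^T$ be a row of $T^{-1}$ of largest norm. Set

$$u_{i+1}:=Uz/\|z\|,\qquad a_{i+1}:=z^Tv/\|z\| .$$

Complete $u_1,\dots,u_{i+1}$ to an orthonormal basis, set $i:=i+1$, and go to Step 1. □

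We call one execution of Steps 2–4 a *pass at level $i$*.

**Lemma 3.2** *Algorithm Slab is well defined. It makes at most one pass at level $n$, and at most*

$$C_n\left(\frac b{k_{i+1}}+\log2R\right) \tag{3.4}$$

*passes at each level $i<n$. If Assumption 3.1 and (3.2) hold with $m\ge\max_jk_j$, it outputs a point $x\in D$ with $r(x)\le6L\sigma$.*

**Proof:** In Step 4, the compact convex set $U^TK$ does not contain $v$. It therefore lies in a closed half-space whose boundary passes through $v$, and Lemma 2.2 provides $E'$. Each execution of Step 4 multiplies $|\det T|$ by at most $\kappa$. The initial value is $(nR)^{n-i}$, so (3.4) follows from the definition of $\rho_{i+1}$.

Under the additional hypotheses, we claim that $x^*\in S$ and $U^Tx^*\in E$ throughout. The first inclusion holds at the start. The second holds after each Step 1 because $\|x^*\|\le nR$, and Step 4 preserves it by Lemma 3.1 (i).

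In Step 5, Hadamard's inequality gives $\|z\|\ge|\det T|^{-1/(n-i)}\ge1/\rho_{i+1}$. Since $\|T^{-1}(U^Tx^*-v)\|\le1$, we get

$$|u_{i+1}^Tx^*-a_{i+1}|=\frac{|z^T(U^Tx^*-v)|}{\|z\|}\le\rho_{i+1}.$$

Thus $x^*$ belongs to the new set $S$, which proves the claim.

If level $n$ is reached, then $x^*\in K=K\cap A$. The algorithm therefore produces an output, and Lemma 3.1 (ii) applies to it. □

### 3.3 Convergence theorems

By (3.4), level $i$ uses about $b\,k_1\cdots k_i/k_{i+1}$ evaluations. These numbers all equal $b/k$ when $k_{i+1}=k\cdot k_1\cdots k_i$, that is, when $k_j=k^{2^{j-1}}$. The restriction $k_n\le m$ then leads to the exponent $\gamma$.

**Theorem 3.1** *Suppose that Assumption 3.1 holds, and let $\varepsilon\in(0,1]$. Choose*

$$k:=\lfloor m^\gamma\rfloor,\qquad k_j:=\max\{3,k^{2^{j-1}}\},\qquad b:=\left\lceil\log_2\frac{4n^32^{(n+2)m}RL}{\varepsilon}\right\rceil .$$

*Then Algorithm Slab outputs $x\in D$ with $r(x)\le\varepsilon$, and the number of evaluations of $F$ is at most*

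$$C_n\left(m^{-\gamma}\log\frac L\varepsilon+m^{2-\gamma}\log2R\right). \tag{3.5}$$

**Proof:** We have $3\le k_j\le m$. The choice of $b$ gives (3.2) and $6L\sigma\le\varepsilon$, so the first claim follows from Lemma 3.2.

Since $k_1\cdots k_i\le3^ik^{2^i-1}$ and $k\ge m^\gamma/2$, we have

$$\frac{k_1\cdots k_i}{k_{i+1}}\le2\cdot3^nm^{-\gamma}\quad(i<n),\qquad k_1\cdots k_n\le3^nm^{2-\gamma}.$$

A pass at level $i$ takes at most $3^{n-i}k_1\cdots k_i$ evaluations. By Lemma 3.2, the total is at most $C_n(m^{-\gamma}b+m^{2-\gamma}\log2R)$. Substituting the value of $b$ yields (3.5). □

Because (3.5) is explicit in $m$, we may let $m$ depend on $\varepsilon$.

**Corollary 3.1** *Suppose that Assumption 3.1 (i) holds and that Assumption 3.1 (ii) holds for every $m\ge3$, with constants $L_m$ satisfying $\log L_m=O(m^2)$. Then a point with $r(x)\le\varepsilon$ can be found with*

$$O\big((\log(1/\varepsilon))^{1-2^{-n}}\big)$$

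*evaluations of $F$ as $\varepsilon\to0$.*

**Proof:** Take $m:=\max\{3,\lceil\sqrt{\log(1/\varepsilon)}\,\rceil\}$ in (3.5). □

The corollary covers analytic mappings and all Gevrey classes, for which $\log L_m=O(m\log m)$.

We now turn to arbitrary $C^\infty$ mappings and count all operations. The test $S\cap A=\emptyset$, the test in Step 3 and the finitely many inclusions in Step 4 are first-order statements. At level $i$, their form depends only on $n,k_1,\dots,k_i$, and all numerical data enter as parameters. By Theorem 2.1 (i), a pass at level $i$ costs at most $W_i=W_i(n,k_1,\dots,k_i)$ operations, apart from computing the output. Here $W_i$ is a computable positive integer.

**Algorithm Interleave**

**Step 0:** For $p=1,2,\dots$, define *process $p$* as follows. It sets $R:=p$ and, successively, $k_{i+1}:=4^pW_i$ for $i=0,\dots,n-1$. It then runs Algorithm Slab with $b=1,2,4,\dots$ and evaluates the residual of every output. Set $s:=1$.

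**Step 1:** For $p=1,\dots,s$, advance process $p$ by $2^{s-p}$ operations. Keep the output of least residual found so far.

**Step 2:** Set $s:=s+1$ and go to Step 1. □

Let $x(t)$ be the point kept after $t$ operations, with $x(t):=0$ before the first output.

**Theorem 3.2** *Suppose that $F$ is $C^\infty$ and that NCP($F$) has a Minty solution. Then*

$$\lim_{t\to\infty}r(x(t))^{1/t}=0 .$$

*In particular, $o(\log(1/\varepsilon))$ operations suffice to reach $r(x)\le\varepsilon$, and every accumulation point of $\{x(t)\}$ solves NCP($F$).*

**Proof:** Fix $p\ge\|x^*\|_\infty$ and consider one run of Algorithm Slab in process $p$. The numbers $\sigma$ and $\rho_j$ take $O(\log2b)$ operations by repeated squaring. The output takes $O(\log2b)$ operations by Theorem 2.1 (ii), followed by projection onto $D$. Here and below, constants in $O(\cdot)$ may depend on $n$ and $p$.

By (3.4), the cost of the run is at most

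$$\sum_{i=0}^{n-1}C_n\frac{W_i\,b}{k_{i+1}}+O(\log2b)\le C_n4^{-p}b+O(\log2b).$$

Hence process $p$ completes all runs up to a given $b$ within $C_n4^{-p}b+O(\log^22b)$ operations.

The first $s$ executions of Step 1 cost at most a constant multiple of $2^s$ operations. Thus, for large $t$, process $p$ has received at least a constant multiple of $2^{-p}t$ of the first $t$ operations. It has then completed a run with $b\ge c\,2^pt$, where $c>0$ depends only on $n$.

Assumption 3.1 holds with $R=p$, $m=\max_jk_j$ and some $L$ independent of $t$. Condition (3.2) therefore holds for that run when $t$ is large. Lemma 3.2 gives $r(x(t))\le6L\,2^{-c2^pt}$, and so

$$\limsup_{t\to\infty}r(x(t))^{1/t}\le2^{-c2^p}.$$

Letting $p\to\infty$ proves the limit, and with it the operation count. The last statement follows from the continuity of $r$. □

We add three remarks on the scope of these results.

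- If a bound $R$ as in Assumption 3.1 (i) is known, every process may use it. Then $x(t)\in D$, and hence $\mathrm{dist}(x(t),X^*)\to0$.
- Theorem 3.2 does not give the quadratic rate that is available under error bounds. That rate can be retained by running the algorithm of [3] in alternate time slices, which at most doubles the cost of either method.
- Theorem 3.1 extends to nonsmooth mappings $F=\Psi\circ f$, where $\Psi$ is a known Lipschitzian semialgebraic mapping and $f$ is a $C^m$ mapping that can be evaluated. One takes for $M$ the composition of $\Psi$ with the interpolant of $f$. The proof of Lemma 3.1 is unchanged if $L\ge1$ is at least the derivative bound for $f$ times the Lipschitz constant of $\Psi$.

## 4 Optimality of the rate

In this section, a *deterministic method* chooses points $q^0,q^1,\dots\in\Re^n$, each as a function of the values of $F$ and $\nabla F$ at the preceding points. Its computations are unrestricted. A point that it returns is counted as its next query.

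**Theorem 4.1** *Let $n\ge1$ and $m\ge3$. For every deterministic method, there is a mapping $F$ satisfying Assumption 3.1 with $R=2$ and $L=1$ such that*

$$r(q^t)\ge c\,\exp(-C_n\,m^\gamma\,t)\qquad\text{whenever }q^t\ge0 .$$

*The constant $c>0$ depends only on $n$ and $m$.*

The same $F$ serves for all $t$. Thus no deterministic method makes the residual converge R-superlinearly on all $C^m$ problems with a Minty solution.

For the rest of this section, put

$$k:=\lceil m^\gamma\rceil,\qquad k_j:=k^{2^{j-1}},\qquad p_j:=k_1\cdots k_{j-1},\qquad\Delta:=k_1\cdots k_n,$$

with $p_1=1$. Then

$$2\le k\le2m^\gamma,\qquad k_j=k\,p_j,\qquad k_n\ge m. \tag{4.1}$$

### 4.1 Polynomials that vanish at the queries

We need polynomials that vanish at past queries and stay away from zero on a box that shrinks slowly.

Give the monomial $\xi^\alpha$, $0\le\alpha_j<k_j$, the number $1+\sum_j\alpha_jp_j\in\{1,\dots,\Delta\}$. Let $V_e$ be the span of the first $e$ monomials. A member of $V_e$ has degree at most

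$$d_j(e):=\lfloor(e-1)/p_j\rfloor$$

in $\xi_j$.

Let $\phi_0(\xi)\in\Re^\Delta$ be the vector of all these monomials. Given orthogonal matrices $O_t$ of order $\Delta-t+1$, define a scalar polynomial $P_t$ and a vector of polynomials $\phi_t$ by

$$\begin{pmatrix}P_t(\xi)\\ \phi_t(\xi)\end{pmatrix}:=O_t\,\phi_{t-1}(\xi),\qquad t=1,\dots,\Delta-1 .$$

The $\Delta-t$ entries of $\phi_t$ are linearly independent members of $V_\Delta$. We also have $\|\phi_t\|\le\|\phi_{t-1}\|$ and $\|\phi_0\|\ge1$ everywhere.

All boxes below are closed and parallel to the axes. For a box $B$, let $\hat B$ be the concentric box that is $3n$ times as large. To *cut side $j$ with $N$ cells* means to divide that side into $N$ equal closed cells, select one, and replace the side by the interval that is concentric with this cell and $6n$ times shorter. The $j$th side of $\hat B$ then becomes the middle half of the cell. In particular, both $B$ and $\hat B$ decrease.

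A *move* consists of choosing $e\in\{1,\dots,\Delta\}$ and cutting every side $j$ for which $d_j(e)\ge1$ with $4n\,d_j(e)^2$ cells. There are finitely many moves.

**Lemma 4.1** *Let $B_0:=[-1,1]^n$. There exist $c_0\in(0,1]$, depending only on $n$ and $m$, and a rule that obtains $B_t$ from $B_{t-1}$ by a move depending only on $O_1,\dots,O_t$, such that the following statements hold for every choice of the matrices.*

(i) *$\|\phi_t\|^2\ge c_0$ on $\hat B_t$ for $0\le t\le\Delta-1$.*

(ii) *The $j$th side of $B_{\Delta-1}$ has length at least $2\exp(-C_n\Delta/p_j)$.*

**Proof:** We first give a rule that ensures (ii) and $\phi_t\ne0$ on $\hat B_t$. Let

$$Y_t:=\{\xi\in\Re^n\mid\phi_t(\xi)=0\},\qquad Z_t:=Y_t\setminus Y_{t-1}.$$

The sets $Y_t$ increase, and $Y_0=\emptyset$. On $Z_t$, we have $P_t\ne0$ and $P_s=0$ for all $s>t$.

Let $e_t$ be the least $e$ such that some nonzero $f\in V_e$ vanishes on $Z_t$. It exists because the entries of $\phi_t$ vanish there. Make the move with $e=e_t$, selecting cells that contain a maximizer of $|f|$ on $B_{t-1}$.

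Markov's inequality states that a polynomial of degree $d$ on an interval of length $\ell$ has derivative at most $2d^2/\ell$ times its maximum modulus. Hence, on the product of the selected cells, $f$ differs from its value at the maximizer by at most half of its maximum modulus. Since $f$ does not depend on the uncut coordinates, it has no zero in $\hat B_t$. Thus $\hat B_t\cap Z_t=\emptyset$, and by induction $\hat B_t\cap Y_t=\emptyset$.

Next we show that large values of $e_t$ are rare:

$$\#\{t\mid e_t>e\}\le2^n\Delta/e\qquad\text{for all integers }e\ge1. \tag{4.2}$$

We may assume $e<\Delta$. Consider the linear map

$$(f_t)_{t:\,e_t>e}\ \longmapsto\ \sum_{t:\,e_t>e}P_tf_t,\qquad f_t\in V_e .$$

Suppose that a nonzero tuple is mapped to zero, and let $t$ be the least index with $f_t\ne0$. On $Z_t$, all later terms vanish and $P_t\ne0$. Hence $f_t$ vanishes on $Z_t$, contrary to $e_t>e$. The map is therefore injective. Its values have degree less than $2k_j$ in $\xi_j$, so they lie in a space of dimension $2^n\Delta$. This proves (4.2).

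By (4.2), the number of $t$ with $d_j(e_t)\ge2^l$ is at most $2^{n-l}\Delta/p_j$ for each integer $l\ge0$. A move with $d_j(e_t)\ge1$ divides side $j$ by $24n^2d_j(e_t)^2$. Summing over these moves gives

$$\sum_t\log_2\big(24n^2d_j(e_t)^2\big)\le\Big(\log_2(24n^2)+2\sum_{l\ge0}2^{-l}\Big)\frac{2^n\Delta}{p_j}.$$

This is (ii), and we fix its constant accordingly.

It remains to make the lower bound in (i) uniform. Regard the construction as a game in which one player chooses $O_t$ and the other then chooses a move. Let the payoff $\Pi$ be $\min_t\min_{\hat B_t}\|\phi_t\|^2$ if (ii) holds, and zero otherwise. For each of the finitely many sequences of moves, $\Pi$ is continuous in the matrices, which range over fixed compact groups. By backward induction, all the intermediate functions in

$$c_0:=\min_{O_1}\max_{B_1}\cdots\min_{O_{\Delta-1}}\max_{B_{\Delta-1}}\Pi$$

are continuous, and all extrema are attained.

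If $c_0$ were zero, the minimizing choices of $O_t$ would force $\Pi=0$ against every rule. But the rule above always gives $\Pi>0$. Hence $c_0>0$, and the maximizing moves form the required rule. Finally, $c_0\le\|\phi_0(0)\|^2=1$. □

### 4.2 Construction of a difficult problem

For a box $B$ with center $z$ and half-widths $h_j\le1$, define the vector field

$$G_B(x):=\big((x_j-z_j)/h_j^2\big)_{j=1}^n .$$

For $x^*\in B$, it satisfies

$$G_B(x)^T(x-x^*)\ge\begin{cases}-n/4&\text{for all }x,\\ \max\{1,\|x-x^*\|\}&\text{for }x\notin\hat B.\end{cases} \tag{4.3}$$

Indeed, in the coordinates $\zeta_j=(x_j-z_j)/h_j$, the left-hand side is $\zeta^T(\zeta-\zeta^*)$ with $\|\zeta^*\|\le\sqrt n$. This gives the first bound. If $x\notin\hat B$, then $\|\zeta\|>3n$, so

$$\zeta^T(\zeta-\zeta^*)\ge\tfrac23\|\zeta\|^2\ge2\|\zeta\|\ge\max\{1,\|\zeta-\zeta^*\|\}.$$

The second bound follows because $h_j\le1$.

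**Proof of Theorem 4.1:** Divide the queries into consecutive blocks of length $\Delta$, numbered $g=0,1,\dots$. We construct $F$ while the method runs.

*One block.* Block $0$ starts with the box $[1,2]^n$, and each later block starts with the last box of its predecessor. Within block $g$, call the starting box $B_0$ and the queries $y^0,\dots,y^{\Delta-1}$. Let $\xi(x)$ be the coordinatewise affine map of $B_0$ onto $[-1,1]^n$. We apply Lemma 4.1 in these coordinates.

When $y^t$ arrives and $t\le\Delta-2$, choose $O_{t+1}$ so that it maps $\phi_t(\xi(y^t))$ to a multiple of the first unit vector. Then obtain $B_{t+1}$ by the rule of Lemma 4.1. Whatever the later choices are, we have

$$\phi_s(\xi(y^t))=0\qquad\text{for }t<s\le\Delta-1. \tag{4.4}$$

When $y^{\Delta-1}$ arrives, obtain $B_\Delta$ by cutting side $n$ of $B_{\Delta-1}$ with $2\Delta+1$ cells. Select a cell $J_{g+1}$ that contains none of $y^0_n,\dots,y^{\Delta-1}_n$. This is possible because a number lies in at most two cells.

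Let $c_1$ be the maximum of $\|\phi_0\|^2$ on $[-3n,3n]^n$, put $\Theta:=\max\{2,nc_1/c_0\}$, and define

$$F^g(x):=\sum_{t=0}^{\Delta-1}\Theta^t\,\|\phi_t(\xi(x))\|^2\,G_{B_{t+1}}(x). \tag{4.5}$$

The term with index $t$ is determined once $y^t$ has arrived. By (4.4), all later terms vanish at $y^t$, together with their first derivatives.

We claim that

$$F^g(x)^T(x-x^*)\ge\tfrac12c_0\|x-x^*\|\qquad\forall x^*\in B_\Delta,\ x\notin\hat B_\Delta. \tag{4.6}$$

Let $\tau\ge0$ be the least index with $x\notin\hat B_{\tau+1}$. By (4.3), the terms with $t>\tau$ contribute nonnegatively. We have $\|\phi_\tau(\xi(x))\|^2\ge c_0$, by $\|\phi_0\|\ge1$ if $\tau=0$ and by Lemma 4.1 (i) otherwise. So the term with index $\tau$ contributes at least $c_0\Theta^\tau\max\{1,\|x-x^*\|\}$. If $\tau\ge1$, then $x\in\hat B_0$, and the earlier terms contribute at least

$$-\frac{nc_1}4\sum_{t<\tau}\Theta^t\ge-\frac{nc_1}2\,\Theta^{\tau-1}\ge-\frac{c_0}2\,\Theta^\tau .$$

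Adding these estimates proves (4.6).

*Joining the blocks.* Let $\chi_0\equiv1$. For $g\ge1$, let $\chi_g:\Re\to[0,1]$ be a rescaled copy of one fixed $C^\infty$ function, equal to one on the middle half of $J_g$ and zero outside $J_g$. Since $J_{g+1}$ lies in the middle half of $J_g$, the functions $\chi_g$ decrease with $g$. Put

$$F(x):=\sum_{g=0}^\infty\beta_g\big(\chi_g(x_n)-\chi_{g+1}(x_n)\big)F^g(x), \tag{4.7}$$

where the weights $\beta_g$ will be fixed independently of the queries.

Let $h_j$ be the half-widths of the last box of block $g$. The final cut of a block divides side $n$ by $6n(2\Delta+1)$, whose logarithm is at most $C_nk_n=C_n\Delta/p_n$. Together with Lemma 4.1 (ii), this yields

$$h_j\ge\tfrac12\exp\big(-C_n(g+1)\Delta/p_j\big). \tag{4.8}$$

By (4.5), $F^g$ is a polynomial of degree less than $2k_j$ in $x_j$, with coefficients of size $O(\prod_jh_j^{-2k_j})$. The derivatives of $\chi_g$ and $\chi_{g+1}$ of order at most $m$ are $O(h_n^{-m})$. These constants depend only on $n$ and $m$. By (4.1) and (4.8), the $C^m$ norm of the $g$th term of (4.7) on a bounded set is at most

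$$c_2\,\beta_g\prod_{j=1}^nh_j^{-3k_j}\le c_3\,\beta_g\exp\big(\Gamma(g+1)\Delta k\big).$$

Here $\Gamma$ depends only on $n$, while $c_2$ and $c_3$ depend on $n$, $m$ and the bounded set. Choose

$$\beta_g:=\beta\exp\big(-(\Gamma+1)(g+1)\Delta k\big).$$

Then (4.7) converges in $C^m$ on bounded sets. For a sufficiently small $\beta\in(0,1]$, depending only on $n$ and $m$, Assumption 3.1 (ii) holds with $R=2$ and $L=1$.

*Consistency of the answers.* Let $q$ be a query of block $g$. It will satisfy $q_n\notin J_{g+1}$, so all $\chi_s$ with $s>g$ will vanish near $q_n$. Near $q$, the sum (4.7) therefore consists of the terms from completed blocks and the term $\beta_g\chi_gF^g$. By the observation following (4.5), $F(q)$ and $\nabla F(q)$ are determined when $q$ arrives. We return these values. Consequently, the method generates exactly the queries used in the construction when it is applied to the final mapping $F$.

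*The Minty condition and the residuals.* Choose $x^*\in[1,2]^n$ in the intersection of all the boxes. If $\chi_g(x_n)>\chi_{g+1}(x_n)$, then $x_n$ is outside the middle half of $J_{g+1}$, and (4.6) applies to $F^g$ at $x$. Hence $F(x)^T(x-x^*)\ge0$ for all $x$, and Assumption 3.1 (i) holds.

Let $q\ge0$ be a query of block $g$. Then $q\ne x^*$, and the numbers $\chi_s(q_n)-\chi_{s+1}(q_n)$ for $s\le g$ sum to one. Since the weights decrease, (4.6) gives

$$F(q)^T(q-x^*)\ge\tfrac12c_0\beta_g\|q-x^*\|. \tag{4.9}$$

Suppose that $r(q)<1$. If $F_i(q)>q_i$, then $F_i(q)>0$ and $q_i\le r(q)<1\le x_i^*$, so $F_i(q)(q_i-x_i^*)\le0$. For every other index, $F_i(q)=\min\{q_i,F_i(q)\}$. Thus

$$F(q)^T(q-x^*)\le r(q)\|q-x^*\|,$$

and (4.9) gives $r(q)\ge c_0\beta_g/2$. This inequality is also true when $r(q)\ge1$.

Finally, if $q^t$ belongs to block $g$, then $g\Delta\le t$. Using $k\le2m^\gamma$, we obtain

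$$r(q^t)\ge\tfrac12c_0\beta\,e^{-(\Gamma+1)\Delta k}\exp\big(-2(\Gamma+1)m^\gamma t\big),$$

which is the required bound. □

Let $N_m(\varepsilon)$ be the least number of evaluations of $(F,\nabla F)$ with which a deterministic method can return $x\ge0$ with $r(x)\le\varepsilon$ for every $F$ satisfying Assumption 3.1 with $R=2$ and $L=1$.

**Corollary 4.1** *There are positive constants $c_n$ and $C_n$, depending only on $n$, such that for every $m\ge3$,*

$$c_n\,m^{-1/2^{n-1}}\le\liminf_{\varepsilon\to0}\frac{N_m(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N_m(\varepsilon)}{\log(1/\varepsilon)}\le C_n\,m^{-1/2^{n-1}} .$$

**Proof:** The upper bound follows from (3.5). For the lower bound, regard the returned point as a query $q^t$ with $t\le N_m(\varepsilon)$, and let the method repeat it thereafter. Theorem 4.1 gives $\varepsilon\ge c\exp(-C_nm^\gamma N_m(\varepsilon))$. □

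## 5 Concluding Remarks

We have shown that every $C^\infty$ NCP with a Minty solution admits genuine R-superlinear convergence of the residual, without any error bound. For $C^m$ problems with a Minty solution, the best worst-case factor per evaluation that a deterministic method can achieve is $\exp(-\Theta(m^{1/2^{n-1}}))$, with constants depending only on $n$. Three questions remain open here.

(i) The mappings in Section 4 need not be monotone. Theorem 3.1 applies to monotone problems, but for $n\ge2$ we do not know whether monotonicity permits a larger exponent than $1/2^{n-1}$.

(ii) The construction in Section 4 uses cutoff functions. It does not decide whether the exponent in Corollary 3.1 is optimal for analytic mappings.

(iii) The operation count in Theorem 3.2 relies on general algorithms of real algebraic geometry and on exact arithmetic. A practical method would need a much cheaper treatment of the set (3.1).
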